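\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}

\title{\bf Recovering Centre Partitions from\\ One Accurate Resample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several centres release only summary statistics, an analyst must decide which of them share a parameter before pooling their estimates. The multi-round bootstrap \emph{Clusters-of-Centres} (CoC) algorithm of Debaly, Ethier, Neumann and Camirand Lemyre makes this decision by repeated testing, and their main theorem states that it returns the true partition with probability tending to one. We give a short, self-contained proof. In some round, the resampling error nearly cancels the estimation error at every centre. That round completes all the correct merges, and no merge is ever undone. The argument uses no limit distribution for any test statistic. It also shows that two of the original hypotheses can be dropped: independence of the data across centres, and the almost-sure bound in the condition on the number of rounds.
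\end{abstract}

\section{Introduction}

Hospitals, registries and other data holders are often able to share fitted models but not individual records. Methods such as aggregated estimating equations \citep{lin2011} combine these local fits when all centres have the same parameter. Whether they do can be examined by tests in the tradition of \citet{cochran1954}. A rejection, however, does not say which centres may still be pooled.

\citet{debaly2025} answer this question with the CoC algorithm. It merges groups of centres that a multivariate Cochran-type test cannot tell apart, and repeats the operation on fresh bootstrap estimates. Their main result, the \emph{golden-partition recovery property} (their Theorem~1), says that the output is the true partition with probability tending to one. The only proof we know is theirs. It expands the bootstrap statistic of two clusters, derives a conditional Gaussian limit with a data-dependent shift, bounds the rejection probability uniformly over compact sets of shifts, and then follows each pair of centres through the rounds.

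Our proof starts from a different idea, which is known in other settings: among many random perturbations of an estimator, one lands close to the truth. This is the basis of the sampling method of \citet{guo2023} and of the candidate sets of \citet{xie2022}. Closest to our use is Theorem~1 of \citet{guo2025}, which proves such a statement, with a rate, for Gaussian perturbations of the dissimilarities between sites. We need only a qualitative version, valid for any consistent bootstrap, and obtain it by the support argument that \citet{cover1967} used for nearest neighbours. Our observation is that the CoC algorithm needs just one such perturbation, and does not need to know which one it is.

\paragraph*{Overview of contributions.}
We (i) prove the recovery theorem from two short lemmas, using no result of \citet{debaly2025}; and (ii) remove their assumption (A4) and the almost-sure clause of their assumption (A7), at no extra cost. We exclude false merges as they do, by a union bound over the rounds and the consistency of the global test. The simplification lies in the harder half of the theorem, the exclusion of false splits.

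\paragraph*{Notations}
Weak convergence is written $\Rightarrow$ and convergence in probability $\xrightarrow{p}$. Limits are taken as $n\to\infty$ unless stated otherwise. We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\op}$ for the associated operator norm. The data of all centres are denoted by $\mathcal Z_n$, and $\P^*$, $\E^*$ are probability and expectation given $\mathcal Z_n$. The class $\mathrm{BL}_1$ consists of the $1$-Lipschitz functions from $\R^p$ to $[-1,1]$.

\subsection{Problem Setup}

The number $K\ge2$ of centres is fixed. Centre $k$ has a fixed parameter $\theta_{0,k}\in\R^p$, and $\theta_0\in\R^{Kp}$ stacks these vectors. The \emph{true partition} $\mathcal P=\{\mathcal P_1,\dots,\mathcal P_L\}$ of $\{1,\dots,K\}$ puts two centres in the same block exactly when their parameters are equal.

From $n$ observations, centre $k$ computes an estimator $\widehat\theta_{n,k}$, a matrix $\widehat V_{n,k}$ and a positive semidefinite matrix $\widehat Q_{n,k}$. It also draws bootstrap estimators $\widehat\theta^{(r)}_{n,k}$, $r\ge1$. Given $\mathcal Z_n$, these draws are independent over rounds and centres, and their law does not depend on $r$. The vector $\widehat\theta_n^{(r)}\in\R^{Kp}$ stacks the draws of round $r$. Write
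\begin{equation}\label{eq:bahadur}
\sqrt n\,(\widehat\theta_{n,k}-\theta_{0,k})=V_k^{-1}U_{n,k}+\varepsilon_{n,k}.
\end{equation}
The following assumptions, made for every $k$, are those of \citet{debaly2025}, with the same numbering.
\begin{itemize}
\item[(A1)] $V_k$ is symmetric positive definite.
\item[(A2)] $U_{n,k}\Rightarrow\mathcal N(0,Q_k)$ for a positive semidefinite $Q_k\neq0$.
\item[(A3)] $\varepsilon_{n,k}\xrightarrow{p}0$.
\item[(A4)] $U_{n,1},\dots,U_{n,K}$ are independent.
\item[(A5)] $\widehat V_{n,k}\xrightarrow{p}V_k$ and $\widehat Q_{n,k}\xrightarrow{p}Q_k$.
\item[(A6)] The conditional law of $Y^{(r)}_{n,k}:=\sqrt n\,(\widehat\theta^{(r)}_{n,k}-\widehat\theta_{n,k})$ converges weakly, in probability, to $\mu_k:=\mathcal N(0,V_k^{-1}Q_kV_k^{-1})$. That is,
\[
\sup_{f\in\mathrm{BL}_1}\Big|\,\E^*f\big(Y^{(1)}_{n,k}\big)-\int f\,d\mu_k\Big|\xrightarrow{p}0 .
\]
\end{itemize}

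\paragraph*{On the assumptions.}
The display in (A6) is the usual meaning of conditional weak convergence in probability \citep[Chapter~23]{vdv1998}. The laws $\mu_k$ may be singular. Assumption (A4), which concerns the data, is listed only for comparison. Independence of the \emph{resampling} across centres is part of the procedure, since each centre runs its own bootstrap. \citet{debaly2025} use it too, when they pass from (A6) to a joint limit, and the example in Section~\ref{sec:recovery} shows that it cannot simply be omitted.

\paragraph*{Paper structure.}
Section~\ref{sec:main} recalls the tests and the algorithm, and states the two lemmas and the theorem. Section~\ref{sec:conclusion} concludes. The complete proofs are in the supplementary material, Section~\ref{sec:proofs}.

\section{On the Recovery of the Centre Partition}\label{sec:main}

\subsection{Cochran-Type Tests for Homogeneity and Fusion}

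The two tests of \citet[Propositions~1 and~2]{debaly2025} can be defined together. For a nonempty set $S$ of centres and an input $t=(t_1,\dots,t_K)\in\R^{Kp}$, put
\[
\widehat V_S=\sum_{k\in S}\widehat V_{n,k},\qquad
\widehat Q_S=\sum_{k\in S}\widehat Q_{n,k},\qquad
\bar t_S=\widehat V_S^{-1}\sum_{k\in S}\widehat V_{n,k}\,t_k .
\]
By (A1) and (A5), all the $\widehat V_S$ are invertible with probability tending to one. On the complementary event the tests may decide arbitrarily.

A test is indexed by a list $J=(S_1,\dots,S_m)$ of $m\ge2$ disjoint nonempty sets of centres, with union $S$. Define the matrix $\widehat A_J$ and the block matrix $\widehat M_J$ by
\[
\widehat A_J\,t=\Big(\widehat V_S\,(\bar t_S-\bar t_{S_j})\Big)_{j\le m},
\qquad
\widehat M_J=\Big(\big(I_p-\mathbf 1_{\{i=j\}}\widehat V_S\widehat V_{S_j}^{-1}\big)\,\widehat Q_{S_j}^{1/2}\Big)_{i,j\le m}.
\]
Let $\widehat\lambda_1\ge\dots\ge\widehat\lambda_{mp}\ge0$ be the eigenvalues of $\widehat M_J^\top\widehat M_J$. The $p$-value at $t$ is
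\begin{equation}\label{eq:pvalue}
p_J(t)=\P_\xi\Big(\sum_{\ell=1}^{mp}\widehat\lambda_\ell\,\xi_\ell^2\ \ge\ n\|\widehat A_J\,t\|^2\Big),
\end{equation}
where $\P_\xi$ integrates only over the independent standard normal variables $\xi_\ell$. For a fixed level $\alpha\in(0,1)$, the test \emph{accepts} if $p_J(t)\ge\alpha$. We define $z>0$ by $\P(|\xi_1|\ge z)=\alpha$.

The \emph{global test} has $J=(\{1\},\dots,\{K\})$, and an \emph{integration test} has $m=2$. Call a set of centres \emph{pure} if it lies inside one block of $\mathcal P$. Call a test \emph{homogeneous} if $S$ is pure, and \emph{heterogeneous} if every $S_j$ is pure but $S$ is not. Finally, call $t$ \emph{$\delta$-accurate} if
\[
\sqrt n\,\|t_k-\theta_{0,k}\|<\delta\qquad\text{for all }k .
\]

\begin{lem}\label{lem:tests}
Assume (A1)--(A3), (A5) and (A6). There is a constant $\delta>0$ such that, with probability tending to one,
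\begin{itemize}
\item[(i)] every homogeneous test accepts at every $\delta$-accurate input;
\item[(ii)] every heterogeneous test rejects at $\widehat\theta_n^{(1)}$.
\end{itemize}
\end{lem}

\subsection{Clusters of Centres Algorithm}

A \emph{sweep} at input $t$ turns a partition $B_1,B_2,\dots$ into a new one. It opens a first cluster with $B_1$. Each later set $B_\ell$ is compared with every cluster opened so far, by the integration test at $t$. If some of these tests accept, $B_\ell$ joins a cluster with the largest $p$-value. Otherwise $B_\ell$ opens a new cluster.

The multi-round algorithm \citep[Algorithm~1]{debaly2025} produces partitions $\widehat C_n^{(r)}$ as follows.
\begin{itemize}
\item \emph{Round $1$.} If the global test accepts at $\widehat\theta_n^{(1)}$, then $\widehat C_n^{(1)}$ has a single cluster. Otherwise it is the sweep at $\widehat\theta_n^{(1)}$ of the partition into singletons.
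\item \emph{Rounds $r=2,\dots,R(n)$.} The partition $\widehat C_n^{(r)}$ is the sweep of $\widehat C_n^{(r-1)}$ at $\widehat\theta_n^{(r)}$.
\end{itemize}
All rounds use the same matrices $\widehat V_{n,k}$ and $\widehat Q_{n,k}$.

\subsubsection{Golden-partition recovery property}\label{sec:recovery}

The next lemma concerns the resampling alone.

\begin{lem}\label{lem:accurate}
Assume (A1)--(A3), (A6) and $R(n)\to\infty$. For every $\delta>0$, with probability tending to one, at least one of $\widehat\theta_n^{(2)},\dots,\widehat\theta_n^{(R(n))}$ is $\delta$-accurate.
\end{lem}

Let $\beta_n^*$ be the maximum of $\P^*\big(p_J(\widehat\theta_n^{(1)})\ge\alpha\big)$ over the heterogeneous integration tests $J$, with $\beta_n^*=0$ if there are none. Our condition on the number of rounds is
\begin{itemize}
\item[(A7$'$)] $R(n)\to\infty$ and $R(n)\,\beta_n^*\xrightarrow{p}0$.
\end{itemize}
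Assumption (A7) of \citet{debaly2025} imposes these two conditions, with a maximum that covers at least the same tests, and also asks that the product be $O(1)$ almost surely. It therefore implies (A7$'$).

\begin{theo}\label{th:recovery}
Under (A1)--(A3), (A5), (A6) and (A7$'$),
\[
\P\big(\widehat C_n^{(R(n))}=\mathcal P\big)\longrightarrow1 .
\]
In particular, this holds under (A1)--(A7), which is Theorem~1 of \citet{debaly2025}.
\end{theo}

\paragraph*{Comment on Theorem~\ref{th:recovery}.}
Lemma~\ref{lem:tests}(ii) gives $\E\beta_n^*\to0$, so (A7$'$) holds whenever $R(n)$ tends to infinity slowly enough. Without (A4) the tests need not have asymptotic level $\alpha$. This does not affect recovery, because the proof never uses their level.

Working with one accurate round also avoids three difficulties of an argument that proceeds pair by pair. First, the clusters containing two given centres change as the algorithm runs, so the pair does not face one fixed test in every round. An accurate round handles all the homogeneous tests at once. Second, the vector in $\R^{2p}$ underlying an integration test has a singular Gaussian limit, since both of its halves are linear in $\bar t_{S_1}-\bar t_{S_2}$. A density argument therefore needs extra care, and we use none. Third, the conditional rejection probability of a homogeneous test need not stay below any constant smaller than one, as the following example shows.

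\paragraph*{Example (two Gaussian centres).}
Take $K=2$ and $p=1$, with independent $\mathcal N(0,1)$ observations at both centres. Use the sample means, $\widehat V_{n,k}=\widehat Q_{n,k}=1$, and independent standard normal $Y^{(r)}_{n,k}$. The statistic in \eqref{eq:pvalue} is $2n(t_1-t_2)^2$ and the eigenvalues are $4$ and $0$. The test therefore accepts in round $r$ exactly when $|W+W_r|\le z$, where
\[
W=\sqrt{n/2}\,(\widehat\theta_{n,1}-\widehat\theta_{n,2}),\qquad
W_r=\big(Y^{(r)}_{n,1}-Y^{(r)}_{n,2}\big)/\sqrt2
\]
are independent and standard normal. The conditional rejection probability is a fixed function of $W$ that tends to one as $|W|\to\infty$. It exceeds any $\bar\alpha<1$ with a positive probability that does not depend on $n$. Thus the constant $\bar\alpha$ in Lemma~5 of \citet{debaly2025} must be allowed to depend on an error tolerance, as it does in their proof of that lemma.

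If instead the two centres shared their resampling noise, so that $Y^{(r)}_{n,1}=Y^{(r)}_{n,2}$, then (A1)--(A7) would still hold. But $W_r$ would vanish, and the recovery probability would be $1-\alpha$ for any number of rounds.

\section{Concluding Remarks}\label{sec:conclusion}

The CoC algorithm recovers the true partition because, with high probability, no round makes a false merge and some round makes all the remaining correct ones. The proof does not use the order of a sweep or the largest-$p$-value rule, so any order and any choice among the accepting clusters would do.

Like the original theorem, ours concerns a fixed number of centres with fixed parameters, and gives no rate. We do not treat the error bounds and the shrinking rejection regions in Theorems~2 and~3 of \citet{debaly2025}. For dependent centres we obtain recovery of the partition, but their question of how to calibrate the tests from summaries remains.

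\section{Supplementary material}\label{sec:proofs}

\subsection{Proofs of the main results}

From the theory of weak convergence we use the continuous mapping theorem, Slutsky's lemma, and the portmanteau inequality: if $T_n\Rightarrow T$ and $F$ is closed, then $\limsup_n\P(T_n\in F)\le\P(T\in F)$ \citep[Chapter~2]{vdv1998}.

\subsubsection{Proof of Lemma~\ref{lem:tests}}

There are finitely many tests $J$. By (A5) and continuity, $\widehat A_J\xrightarrow{p}A_J$ and $\widehat M_J\xrightarrow{p}M_J$, where the limits are built in the same way from the $V_k$ and $Q_k$.

(i) The $(2,1)$ block of $M_J$ is $(\sum_{k\in S_1}Q_k)^{1/2}$, which is nonzero by (A2). We can therefore fix $\delta>0$ with $\sqrt K\,\delta\,\|A_J\|_{\op}<z\,\|M_J\|_{\op}$ for all $J$. With probability tending to one, the same inequalities hold for $\widehat A_J$ and $\widehat M_J$. On that event, let $J$ be homogeneous and let $t$ be $\delta$-accurate. A weighted mean of equal vectors is their common value, so $\widehat A_J\theta_0=0$. Hence
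\[
n\|\widehat A_Jt\|^2=n\|\widehat A_J(t-\theta_0)\|^2\le K\delta^2\|\widehat A_J\|_{\op}^2<z^2\|\widehat M_J\|_{\op}^2=z^2\widehat\lambda_1 .
\]
Keeping only the first term of the sum in \eqref{eq:pvalue} gives $p_J(t)\ge\P(\xi_1^2\ge z^2)=\alpha$.

(ii) Let $J$ be heterogeneous. At $t=\theta_0$ the means over $S_1,\dots,S_m$ are not all equal, so $A_J\theta_0\ne0$. Taking expectations in (A6) gives $Y^{(1)}_{n,k}\Rightarrow\mu_k$, which together with \eqref{eq:bahadur} yields $\widehat\theta_n^{(1)}\xrightarrow{p}\theta_0$. By Markov's inequality in \eqref{eq:pvalue},
\[
p_J(\widehat\theta_n^{(1)})\le\frac{\operatorname{tr}(\widehat M_J^\top\widehat M_J)}{n\,\|\widehat A_J\widehat\theta_n^{(1)}\|^2}\xrightarrow{p}0 .
\]
\hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:accurate}}

We may assume $\delta\le1$. Put $X_{n,k}=\sqrt n\,(\theta_{0,k}-\widehat\theta_{n,k})$. By (A1)--(A3) and the symmetry of $\mu_k$, we have $X_{n,k}\Rightarrow\mu_k$. The vector $\widehat\theta_n^{(r)}$ is $\delta$-accurate exactly when $\|Y^{(r)}_{n,k}-X_{n,k}\|<\delta$ for all $k$. By conditional independence, the probability that this happens in none of the rounds $2,\dots,R(n)$ is
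\[
e_n=\E\bigg[\Big(1-\prod_{k=1}^K\pi_{n,k}\Big)^{R(n)-1}\bigg],
\qquad\text{where}\quad
\pi_{n,k}=\P^*\big(\|Y^{(1)}_{n,k}-X_{n,k}\|<\delta\big).
\]

Let $f_x(y)=\max\{0,\delta-\|y-x\|\}$ and $g_k(x)=\int f_x\,d\mu_k$. The function $g_k$ is continuous. It is positive on the support of $\mu_k$, hence $\mu_k$-almost everywhere. Every $f_x$ belongs to $\mathrm{BL}_1$ and $X_{n,k}$ is fixed given $\mathcal Z_n$, so (A6) gives
\[
\pi_{n,k}\ \ge\ \E^*f_{X_{n,k}}\big(Y^{(1)}_{n,k}\big)\ =\ g_k(X_{n,k})+o_p(1).
\]
The right side converges weakly to the law of $g_k$ under $\mu_k$. For any $\eta\in(0,1)$, the portmanteau inequality now yields
\[
\limsup_n e_n\ \le\ \limsup_n\Big[(1-\eta^K)^{R(n)-1}+\sum_{k=1}^K\P(\pi_{n,k}\le\eta)\Big]\ \le\ \sum_{k=1}^K\mu_k(g_k\le\eta).
\]
The last sum tends to $0$ as $\eta\downarrow0$. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{th:recovery}}

Each of the following events has probability tending to one.
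\begin{itemize}
\item[(a)] Every heterogeneous integration test rejects at each of $\widehat\theta_n^{(1)},\dots,\widehat\theta_n^{(R(n))}$.
\item[(b)] If $L>1$, the global test rejects at $\widehat\theta_n^{(1)}$.
\item[(c)] For some $r_0\in\{2,\dots,R(n)\}$, every homogeneous test accepts at $\widehat\theta_n^{(r_0)}$.
\end{itemize}
Indeed, there are at most $3^K$ integration tests. By a union bound given $\mathcal Z_n$, (a) fails with probability at most $\E\min\{1,3^KR(n)\beta_n^*\}$, which tends to $0$ by (A7$'$) and bounded convergence. Lemma~\ref{lem:tests}(ii) gives (b). Lemmas~\ref{lem:tests}(i) and~\ref{lem:accurate} give (c).

Suppose that all three events occur. Then every cluster the algorithm ever forms is pure. This is trivial if $L=1$. If $L>1$, the algorithm starts from singletons by (b), and by (a) it merges two pure sets only when their union is pure.

In round $r_0$, by (c), a set opens a new cluster only if no cluster opened so far lies in its block of $\mathcal P$. That round therefore ends with at most $L$ clusters, and later sweeps cannot increase their number. So $\widehat C_n^{(R(n))}$ is a partition into at most $L$ pure sets, and the only such partition is $\mathcal P$. \hfill$\square$

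\end{document}
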